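\documentclass[12pt]{amsart}
\usepackage{amssymb,thmtools,thm-restate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\declaretheorem[name=Theorem,parent=section]{theo}
\declaretheorem[name=Lemma,sibling=theo]{lemma}
\declaretheorem[name=Corollary,sibling=theo]{coro}
\declaretheorem[name=Definition,sibling=theo,style=definition]{defi}

\begin{document}

\begin{center}
{\Large Holes in the 3D Ginibre point field}

\bigskip
\begin{quote}
We prove a lower bound for the probability that a set contains none of the $n$ points of Kargin's quaternion determinantal field in $\R^3$. If the set leaves free a fixed fraction of every sphere about the origin, the probability is at least $e^{-Cn}$, in contrast with $e^{-cn^2}$ for the planar Ginibre ensemble. For generic smooth domains of macroscopic size we find its asymptotics up to a factor $1+o(1)$. We also obtain the law of the distance from a bulk location to the field, and a large deviation principle with speed $n$ and an explicit rate function.
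\end{quote}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\tableofcontents

\section{Introduction}

A simple way to measure the repulsion in a random point field is to ask how hard it is to empty a region. For $n$ independent points, a macroscopic region is empty with probability $e^{-cn}$. For the $n$ eigenvalues of a Ginibre matrix the probability is about $e^{-cn^2}$. See Forrester (\cite{forrester}) for discs, Adhikari and Reddy (\cite{ar}) for the leading term for more general domains, and Charlier (\cite{charlier24}) for expansions up to the constant term for centered discs and annuli. The large deviations of the empirical measure also have speed $n^2$ (Petz and Hiai, \cite{ph}).

Kargin (\cite{kargin}) constructed an analogue of the Ginibre ensemble in three dimensions. Identify $\R^3$ with the pure quaternions, and let $P_k$ be the monic quaternion polynomials orthogonal for the standard Gaussian measure $\mu$. The \emph{3D Ginibre field} $\XX_n$ is the field of $n$ points whose correlation functions with respect to $\mu$ are the Dyson--Moore determinants of the kernel
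\[
K_n(x,y)=\sum_{k=0}^{n-1}\frac{P_k(x)\overline{P_k(y)}}{\|P_k\|^2}.
\]
Kargin showed that for a unit pure quaternion $u$ and real $s$,
\begin{equation}\label{PQ}
P_k(su)=u^kQ_k(s),
\end{equation}
where the $Q_k$ are the monic orthogonal polynomials for the weight $t^2e^{-t^2/2}$ on $\R$. He found that the points fill the ball of radius $2\sqrt n$, and he computed the scaling limits of the kernel. The first of his open problems asks for the size of the holes, that is, for the distance from a given location to the nearest point of the field. We know of no earlier result on this problem.

Our aim is to solve it in the bulk, and to determine how far the analogy with the Ginibre ensemble extends. It turns out that the speed $n^2$ belongs to the radial coordinate alone. Moving points along spheres about the origin costs only $e^{-O(n)}$, although more than it would for independent directions.

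The starting point is a formula that expresses hole probabilities as block Hankel determinants with a $2\times2$ symbol. For a general domain the values of the symbol do not commute, so results for scalar weights (Johansson \cite{johansson}, Charlier \cite{charlier19}) do not suffice. We combine the operator method of Widom (\cite{widom}) with the idea of Breuer and Duits (\cite{bd}) of taking a limit of the Jacobi matrix near its $n$-th row. A jump of the symbol is handled by localization, in the spirit of Basor (\cite{basor}).

Section \ref{secResults} describes the results. Section \ref{secFormula} contains the determinantal formula and the lower bound. Section \ref{secDet} develops the asymptotic tools and applies them to large deviations. Macroscopic holes are treated in Section \ref{secMacro}, and Section \ref{secProblems} lists some questions. Facts about orthogonal functions are in the appendices.

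\section{Description of the results}\label{secResults}

Let $\YY_n=\XX_n/(2\sqrt n)$, and let
\[
\HH_n(D)=\PP(\YY_n\cap D=\emptyset).
\]
We write $\pp_n(s)\,ds$ for the expected number of points of $\YY_n$ with modulus in $ds$. The limit of $\pp_n/n$ is the probability density
\[
\pp(s)=\frac4\pi\sqrt{1-s^2},\qquad 0\le s\le1 .
\]
Let $\sigma$ be the uniform probability measure on $S^2$. For a Borel set $D\subset\R^3$ and $s>0$, put $D_s=\{u\in S^2: su\in D\}$ and
\begin{gather*}
m(s)=\sigma(D_s),\qquad b(s)=\int_{D_s}u\,d\sigma(u),\\
\ell_D(s)=\tfrac12\log\big[(1-m(s))^2-|b(s)|^2\big].
\end{gather*}

\begin{restatable*}{theo}{theoLower}\label{theoLower}
Let $n\ge1$, let $D$ be a Borel set, and let $\lambda$ be the expected number of points of $\YY_n$ in $D$. Then
\[
\exp\Big(\int_0^\infty\ell_D\,\pp_n\,ds\Big)\le\HH_n(D)\le e^{-\lambda}.
\]
If $m_*:=\sup_s m(s)<1$, then
\[
\HH_n(D)\ge e^{-\lambda/(1-m_*)}\ge e^{-nm_*/(1-m_*)}.
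\]
\end{restatable*}

(Each result carries the number under which it is proved below.)

Thus a set that is small compared with its distance from the origin is empty about as often as in a Poisson field. This gives the size of holes in the bulk. Let
\[
\omega(s)=\frac{\sqrt{1-s^2}}{6\pi s^2},\qquad d_n(x)=\dist(2\sqrt n\,x,\XX_n).
\]

\begin{restatable*}{coro}{coroSize}\label{coroSize}
(i) Fix $x$ with $0<|x|<1$. If $0<r_n=o(\sqrt n)$, then
\[
-\log\PP\big(d_n(x)>r_n\big)\sim\omega(|x|)\,r_n^3/\sqrt n .
\]
In particular, $\PP(d_n(x)>rn^{1/6})\to e^{-\omega(|x|)r^3}$.

(ii) For fixed $0<s_1<s_2<1$, in probability,
\[
\frac{1}{\sqrt n\log n}\ \max_{s_1\le|x|\le s_2}d_n(x)^3\to\frac1{\omega(s_2)}.
\]
\end{restatable*}

For macroscopic sets the Poisson approximation fails, and it is the lower bound that gives the correct exponent.

\begin{restatable*}{theo}{theoRate}\label{theoRate}
For every fixed Borel set $D$ with $m_*<1$,
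\[
\lim_{n\to\infty}\frac1n\log\HH_n(D)=\int_0^1\ell_D\,\pp\,ds .
\]
\end{restatable*}

There is a corresponding large deviation principle. Let $\nu_0$ be the rotation invariant probability measure on $\R^3$ with radial density $\pp$. For a probability measure $\nu$, let $\nu_s$ be the conditional law of $x/|x|$ given $|x|=s$. Let $H(\cdot\,|\,\cdot)$ denote relative entropy, and let
\[
d\sigma_\xi(u)=\frac{1-|\xi|^2}{(1-\xi\cdot u)^2}\,d\sigma(u),\qquad \xi\in\R^3,\ |\xi|<1 .
\]
These measures are the images of $\sigma$ under the M\"obius maps of the sphere.

\begin{restatable*}{theo}{theoLDP}\label{theoLDP}
The empirical measure of $\YY_n$ satisfies the large deviation principle in the weak topology, with speed $n$ and a good convex rate function $I$. If $\nu$ has radial density $\pp$ and $H(\nu|\nu_0)<\infty$, then
\[
I(\nu)=\int_0^1\Big[\frac32H(\nu_s|\sigma)-\frac12\inf_{|\xi|<1}H(\nu_s|\sigma_\xi)\Big]\pp(s)\,ds .
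\]
Otherwise $I(\nu)=\infty$.
\end{restatable*}

For independent directions the rate would be $H(\nu|\nu_0)$. So the repulsion multiplies the cost of an angular rearrangement by a factor between $1$ and $3/2$, and the value $3/2$ is attained when $\nu_s=\sigma_\xi$. The optimal $\xi$ in the formula is the conformal barycenter of $\nu_s$ (Douady and Earle, \cite{de}), written in the Klein model.

Our most precise result concerns smooth domains, which may now contain the origin. Let $R=\dist(0,\R^3\setminus D)$, so that $R=0$ unless $0\in D$.

\begin{defi}\label{defGeneric}
Let $D$ be a bounded open set that lies on one side of its $C^\infty$ boundary. We call $D$ \emph{generic} if the restriction of $|x|^2$ to $\partial D$ is a Morse function with a single point of global minimum, and $\overline D$ contains no sphere $\{|x|=s\}$ with $s>R$.
\end{defi}

The last condition holds for all convex sets. Define
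\[
I_D=-\int_0^1\Big[\ell_D\big(\sqrt{R^2+w^2}\big)+\log\Big(1+\frac{R^2}{w^2}\Big)\Big]\pp(w)\,dw .
\]

\begin{restatable*}{theo}{theoSharp}\label{theoSharp}
Let $D$ be generic. As $n\to\infty$,
\[
\HH_n(D)=(C+o(1))\times
\begin{cases}
e^{-nI_D},&\text{if }0\notin\overline D,\\[2pt]
n^{(\log3)^2/(4\pi^2)}\,e^{-nI_D},&\text{if }0\in\partial D,\\[2pt]
n^{5/4}\,e^{-2R^2n^2-nI_D},&\text{if }0\in D.
\end{cases}
\]
Here $C>0$ depends only on $D$ in the first two cases, and only on $D$ and the parity of $n$ in the third.
\end{restatable*}

The powers of $n$ do not depend on the shape of $D$, and the term of order $n^2$ depends only on the largest centered ball inside $D$.

For example, every ball of radius $r$ with center $z\ne0$ is generic. For this ball, $m(s)$ is $(r^2-(s-|z|)^2)/(4s|z|)$ truncated to $[0,1]$, and
\[
\ell_D=\tfrac12\log\big[(1-m)^3(1+m)\big].
\]

\section{A formula for hole probabilities}\label{secFormula}

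\subsection{Notation}

Let $\phi_k$ be the orthonormal polynomials for the weight $|t|^\kappa e^{-2nt^2}$, multiplied by the square root of the weight. We take $\kappa=2$, except in Section \ref{secInside}, where $\kappa=3$. The lemmas hold for both values unless we say otherwise.

The $\phi_k$ form an orthonormal basis of $L^2(\R)$, have parity $(-1)^k$, and satisfy
\begin{equation}\label{recurrence}
t\phi_k=a_{k+1}\phi_{k+1}+a_k\phi_{k-1},\qquad a_k^2=\frac{k+\kappa\,1_{\{k\text{ odd}\}}}{4n}.
\end{equation}
Let $\Pi_n$ be the projection on the span of $\phi_0,\dots,\phi_{n-1}$, and let $\sK(x,y)$ be its kernel. It acts componentwise on $L^2(\R;\C^2)$. The determinant and inverse of a compression $\Pi T\Pi$ are always taken on the range of $\Pi$.

For $t>0$ put $\pp_n^\pm(t)=\sK(t,t)\pm\sK(t,-t)$. This is twice the sum of $\phi_k(t)^2$ over even, respectively odd, $k<n$. For $\kappa=2$, formula (\ref{PQ}) shows that the intensity of $\YY_n$ is rotation invariant and that $\pp_n=\pp_n^++\pp_n^-$.

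\begin{lemma}\label{lemDensity}
(i) $\pp_n^\pm/n\to\pp/2$ in $L^1(0,\infty)$ and locally uniformly on $(0,1)$.

(ii) If $f$ is bounded and locally H\"older on $[0,\infty)$, then each of the two sequences $\int f\,(\pp_n^\pm-\frac n2\pp)\,dt$ converges along even $n$ and along odd $n$. Their sum converges along all $n$.
\end{lemma}

The proof is in Appendix \ref{appDensity}.

\subsection{The symbol}

Let $\chi$ be the representation of quaternions by complex $2\times2$ matrices. For pure $u$, the matrix $\hat u=-i\chi(u)$ is Hermitian and traceless, and $\hat u^2=|u|^2$. For a bounded Borel function $g\ge0$ on $\R^3$, define the \emph{symbol}
\[
W_g(t)=\int_{S^2}g(tu)(1+\hat u)\,d\sigma(u),\qquad t\in\R .
\]
The map $g\mapsto W_g$ preserves order, and $W_1=1$. Replacing $u$ by $-u$ shows that $W_g(-t)$ is the adjugate matrix $\adj W_g(t)$. Put $\ell[g]=\frac12\log\det W_g$. Explicitly,
\begin{equation}\label{detW}
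\det W_g(s)=\Big(\int g(su)\,d\sigma\Big)^2-\Big|\int g(su)\,u\,d\sigma\Big|^2 .
\end{equation}
In particular, $\ell[1_{D^c}]=\ell_D$.

The right side of (\ref{detW}) is the mean of $g(su)g(sv)$ under the density $1-u\cdot v$. This is the two-point spherical ensemble, which Kargin encountered when restricting his kernel to a sphere.

\begin{theo}\label{theoFormula}
For every bounded Borel $g\ge0$,
\[
\E\prod_{y\in\YY_n}g(y)=\det(\Pi_nW_g\Pi_n)^{1/2}.
\]
\end{theo}

\begin{proof}
Put $f(x)=g(x/2\sqrt n)-1$, and let $M$ be the quaternion matrix with entries $\int\overline{P_j}fP_k\,d\mu/(\|P_j\|\|P_k\|)$, $j,k<n$. The Dyson--Moore determinant is a signed sum over permutations, in which every cycle contributes the real part of the product of entries along it (\cite{dyson}). The integral of a cycle of length $l$ against $\prod f(x_i)\,d\mu(x_i)$ is $\mathrm{Re}\tr M^l=\frac12\tr\chi(M)^l$. Hence, for small $z$,
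\[
\E\prod_{x\in\XX_n}(1+zf(x))=\exp\sum_{l\ge1}\frac{(-1)^{l-1}z^l}{2l}\tr\chi(M)^l=\det(1+z\chi(M))^{1/2}.
\]
The squares of both sides are polynomials in $z$, so they agree at $z=1$. The left side is non-negative there.

By (\ref{PQ}), $\chi(\overline{P_j}P_k)(su)=i^{k-j}\hat u^{j+k}Q_j(s)Q_k(s)$. Conjugation by a diagonal matrix removes the factor $i^{k-j}$. The $(j,k)$ block of $1+\chi(M)$ then becomes
\[
2\int_0^\infty\phi_j(s)\phi_k(s)\int_{S^2}g(su)\hat u^{j+k}\,d\sigma\,ds .
\]
The inner integral is the even part of $W_g$ if $j+k$ is even, and the odd part otherwise. So the block equals $\int_\R\phi_j\phi_kW_g\,dt$.
\end{proof}

Suppose that $g$ is invariant under rotations about a unit vector $e$. In the eigenbasis of $\hat e$ we then have $W_g(t)=\diag(g_e(t),g_e(-t))$, where $g_e(t)=\int g(tu)(1+u\cdot e)\,d\sigma$. The two blocks have equal determinants, and Heine's formula gives
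\begin{equation}\label{axial}
\E\prod_{y\in\YY_n}g(y)=\E\prod_{j=1}^n g_e(t_j),
\end{equation}
where the density of $(t_1,\dots,t_n)\in\R^n$ is proportional to
\begin{equation}\label{gue}
\prod_{i<j}(t_i-t_j)^2\prod_jt_j^2e^{-2nt_j^2}.
\end{equation}

\subsection{The lower bound}

\theoLower

\begin{proof}
Let $W$ be the symbol of $1_{D^c}$. By Jensen's inequality,
\[
\log\langle v,(W+\eps)v\rangle\ge\langle v,\log(W+\eps)v\rangle
\]
for every unit vector $v\in L^2(\R;\C^2)$. Summing over an orthonormal eigenbasis of $\Pi_nW\Pi_n$, we get
\[
\tfrac12\log\det\big(\Pi_n(W+\eps)\Pi_n\big)\ge\tfrac12\int_\R\log\det(W(t)+\eps)\,\sK(t,t)\,dt\ge\int_0^\infty\ell_D\,\pp_n\,ds .
\]
Let $\eps\to0$ and use Theorem \ref{theoFormula}. The upper bound follows from $\log\det A\le\tr(A-1)$ and $\tr(W(t)-1)=-2m(|t|)$.

Among the subsets of $S^2$ of measure $m$, a cap has the largest $|b|$, namely $m(1-m)$. Therefore
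\[
\ell_D\ge\tfrac12\log\big[(1-m)^3(1+m)\big]=-\sum_{k\ge1}\frac{3+(-1)^k}{2k}m^k\ge-\frac m{1-m_*}.
\]
It remains to note that $\lambda=\int m\,\pp_n\,ds\le nm_*$.
\end{proof}

\coroSize

\begin{proof}
Consider the ball of radius $r=o(\sqrt n)$ about $2\sqrt n\,x$. It has $m_*=O(r^2/n)$, and Lemma \ref{lemDensity}(i) gives $\lambda\sim\omega(|x|)r^3/\sqrt n$. Both estimates are uniform for $s_1\le|x|\le s_2$. This proves (i).

For (ii), note that $\omega$ is decreasing, and put $r_\pm^3=(1\pm\eps)\sqrt n\log n/\omega(s_2)$. The shell $2\sqrt n\{s_1\le|x|\le s_2\}$ has an $n^{1/6}$-net with $O(n)$ points. By the upper bound, with probability tending to one no ball of radius $r_+-n^{1/6}$ centered in the net is empty.

Conversely, a thin outer layer of the shell contains the centers of $cn/\log n$ disjoint balls of radius $r_-$ with means $\lambda_i\le(1-\eps/2)\log n$. Let $Z$ count the empty ones. Since $\lambda_im_*\to0$ uniformly, Theorem \ref{theoLower} gives
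\[
\E Z\sim\sum_i e^{-\lambda_i}\to\infty,\qquad \E Z(Z-1)\le\Big(\sum_i e^{-\lambda_i}\Big)^2 .
\]
By Chebyshev's inequality, $\PP(Z=0)\to0$.
\end{proof}

\section{Asymptotics of the determinant}\label{secDet}

\subsection{An interpolation formula}

Let $T_0,T_1$ be self-adjoint operators with $0<c\le T_i\le C$, and let $\Pi$ be an orthogonal projection of finite rank. Put
\[
T_\tau=T_0+\tau(T_1-T_0),\qquad Y_\tau=T_\tau^{-1}(T_1-T_0).
\]
The derivative of $\log\det(\Pi T_\tau\Pi)$ is $\tr\big((\Pi T_\tau\Pi)^{-1}\Pi T_\tau Y_\tau\Pi\big)$. Inserting $\Pi+(1-\Pi)$ between $T_\tau$ and $Y_\tau$, we obtain
\begin{equation}\label{interp}
\log\frac{\det(\Pi T_1\Pi)}{\det(\Pi T_0\Pi)}=\int_0^1\tr(\Pi Y_\tau)\,d\tau+\EE,
\end{equation}
where
\[
\EE=\int_0^1\tr\Big((\Pi T_\tau\Pi)^{-1}\,\Pi\,[\Pi,T_\tau]\,[Y_\tau,\Pi]\,\Pi\Big)d\tau .
\]
If $T_0=1$, the first term on the right of (\ref{interp}) is $\tr(\Pi\log T_1)$.

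To compare different $n$, identify $\phi_k$ with the basis vector of index $k-n$ in $\ell^2(\mathbb Z)$, and extend operators by zero. \emph{Convergence of operators always refers to this identification.} The projections $\Pi_n$ converge strongly. By (\ref{recurrence}), multiplication by $t$ converges on finitely supported vectors to the Jacobi matrix with zero diagonal and off-diagonal entries $1/2$. That matrix has no eigenvalues. Hence multiplication by a bounded continuous function, or by $\sgn t$, converges strongly (\cite{rs}, Theorems VIII.20, VIII.24 and VIII.25).

We will use the following criterion.

\begin{lemma}\label{lemE}
Let $\Pi$, $T_0$ and $T_1$ depend on $n$ and converge strongly, with $c$ and $C$ fixed. Suppose that $[\Pi,T_\tau][Y_\tau,\Pi]$ converges in trace norm for each $\tau$, and that its trace norm is bounded in $n$ and $\tau$. Then $\EE$ has a finite limit.
\end{lemma}

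\begin{proof}
The operators $\Pi T_\tau\Pi+1-\Pi$ are uniformly positive and converge strongly, so their inverses converge strongly. Thus the integrand in $\EE$ converges boundedly.
\end{proof}

\subsection{Commutators}

Call a function \emph{regular} if it is locally H\"older with some exponent $\alpha>1/2$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. Much more general estimates than the bound in part (i) below are due to Aleksandrov and Peller (\cite{ap}).

\begin{lemma}\label{lemComm}
Let $f$ be bounded and regular on $\R$.

(i) $[f,\Pi_n]$ converges in Hilbert--Schmidt norm.

(ii) For $\kappa=2$, $[\sgn,\Pi_n][f,\Pi_n]$ converges in trace norm.

The norms are bounded in terms of $\alpha$, $\sup|f|$ and the H\"older constant of $f$ on $[-3,3]$.
\end{lemma}

\begin{proof}
(i) By the tail bound (\ref{tail}), we may assume that $f$ is supported in $[-3,3]$. The commutator $[t,\Pi_n]$ is $a_n$ times a fixed matrix of rank two, and $a_n\to1/2$. The identity
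\[
[e^{i\xi t},\Pi_n]=i\int_0^\xi e^{i\tau t}[t,\Pi_n]e^{i(\xi-\tau)t}\,d\tau
\]
shows that $[e^{i\xi t},\Pi_n]$ converges in trace norm, and that this norm is at most $2a_n|\xi|$. Fourier inversion proves (i) for smooth $f$.

The operator norm of the same commutator is at most $2$. Hence
\[
\iint|e^{i\xi x}-e^{i\xi y}|^2\,\sK(x,y)^2\,dx\,dy=\|[e^{i\xi t},\Pi_n]\|_2^2\le4a_n|\xi| .
\]
Averaging over $\xi\in[0,2/\delta]$ gives $\iint_{|x-y|\ge\delta}\sK^2\le C/\delta$ for all $\delta>0$. Summing over dyadic ranges of $|x-y|$, we find
\[
\|[f,\Pi_n]\|_2^2\le C_\alpha\big(\delta^{-1}\sup|f|^2+\delta^{2\alpha-1}|f|_\alpha^2\big),
\]
where $|f|_\alpha$ is the H\"older constant. Apply this to $f$ minus a mollification of $f$. The difference is uniformly small and has H\"older constant at most $2|f|_\alpha$. So $[f,\Pi_n]$ is approximated, uniformly in $n$, by convergent sequences.

(ii) Let $\eps<1/4$, and let $0\le\vartheta\le1$ be smooth, equal to $0$ near the origin and to $1$ for $|t|\ge\eps$. By (i),
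\[
[\sgn,\Pi_n]\vartheta=[\vartheta\sgn,\Pi_n]-\sgn\,[\vartheta,\Pi_n]
\]
converges in Hilbert--Schmidt norm. Thus $[\sgn,\Pi_n]\vartheta[f,\Pi_n]$ converges in trace norm. The remainder is $AB$, where
\[
A=[\sgn,\Pi_n]\,|t|^{1/4}1_{\{|t|<\eps\}},\qquad B=|t|^{-1/4}(1-\vartheta)[f,\Pi_n].
\]
Let $\rho=\phi_n^2+\phi_{n-1}^2$. This function has integral $2$, and by (\ref{bounded}) it is bounded on $[-\frac12,\frac12]$. The Christoffel--Darboux formula gives $\sK(x,y)^2\le a_n^2\rho(x)\rho(y)/(x-y)^2$. Therefore
\begin{align*}
\|A\|_2^2&\le C\int_{|y|<\eps}|y|^{1/2}\int_{xy<0}\frac{\rho(x)\,dx}{(x-y)^2}\,dy\le C\sqrt\eps,\\
\|B\|_2^2&\le C\int_{|x|<\eps}|x|^{-1/2}\int\frac{|f(x)-f(y)|^2}{(x-y)^2}\rho(y)\,dy\,dx\le C\sqrt\eps .
\end{align*}
So $\|AB\|_1\le C\sqrt\eps$ uniformly in $n$, and (ii) follows.
\end{proof}

We apply the lemma to matrix functions entry by entry.

\subsection{The exponential rate}

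Let $g$ be a Borel function with $0<c\le g\le C$. We claim that
\begin{equation}\label{first}
\lim_{n\to\infty}\frac1n\log\E\prod_{y\in\YY_n}g(y)=\int_0^1\ell[g]\,\pp\,ds .
\end{equation}
Use (\ref{interp}) with $T_0=1$ and $T_1=W_g$. The main term is $2\int\ell[g]\,\pp_n\,ds$, and Lemma \ref{lemDensity}(i) applies to it. Since $\Pi_n$ has rank $2n$, we have $|\EE|\le C\sqrt n\,\|[W_g,\Pi_n]\|_2$. For every smooth bounded Hermitian $\widetilde W$,
\[
\|[W_g,\Pi_n]\|_2\le2\|(W_g-\widetilde W)\Pi_n\|_2+O(1).
\]
By Lemma \ref{lemDensity}(i), the right side is eventually at most $\eps\sqrt n$ if $\widetilde W$ is close enough to $W_g$ in $L^2[-1,1]$. So $\EE=o(n)$, which proves (\ref{first}).

\theoRate

\begin{proof}
The function $\ell_D$ is bounded, so the lower bound follows from Theorem \ref{theoLower} and Lemma \ref{lemDensity}(i). For the upper bound, apply (\ref{first}) to $g=1_{D^c}+\eps$ and let $\eps\to0$.
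\end{proof}

\subsection{Large deviations}

\theoLDP

\begin{proof}
By (\ref{moment}) with $j=n$, the probability that $\YY_n$ has a point of modulus greater than $L$ is at most $Cn(2/L^2)^n$. This gives exponential tightness. By (\ref{first}), the normalized logarithmic moment generating function converges, for bounded continuous $f$, to
\[
\Lambda(f)=\int_0^1\ell[e^f]\,\pp\,ds .
\]
This functional is finite and Gateaux differentiable. Under these conditions the large deviation principle holds with the good convex rate function $I(\nu)=\sup_f\big(\int f\,d\nu-\Lambda(f)\big)$; see \cite{dz}, Corollary 4.6.14.

It remains to compute $I$. For radial $f$ we have $\Lambda(f)=\int f\,d\nu_0$, so $I(\nu)=\infty$ unless $\nu$ has radial density $\pp$. Assume that it does. The supremum may be taken over bounded Borel functions, since each of them is a bounded $(\nu+\nu_0)$-almost everywhere limit of continuous ones.

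For $B\in\R^3$ and $A>|B|$,
\[
\sqrt{A^2-|B|^2}=\min_{|\xi|<1}\frac{A-\xi\cdot B}{\sqrt{1-|\xi|^2}},
\]
with the minimum at $\xi=B/A$. Put $\psi_\xi=-\frac12\log(d\sigma_\xi/d\sigma)$. Then (\ref{detW}) gives
\[
\Lambda(f)=\min_{\xi(\cdot)}\int_0^1\log\Big(\int e^{f(su)+\psi_{\xi(s)}(u)}\,d\sigma(u)\Big)\pp(s)\,ds,
\]
where $\xi(\cdot)$ runs over Borel functions with $\sup|\xi|<1$. Thus $I(\nu)$ is a supremum over both $f$ and $\xi(\cdot)$.

Fix $\xi(\cdot)$ and take $f+\psi_\xi$ as the new test function. By the variational formula for relative entropy, and because $\nu$ and $\nu_0$ have the same radial marginal, the supremum over $f$ is $H(\nu|\nu_0)-\int\psi_\xi\,d\nu$. Now let $\xi(\cdot)$ take values in increasing finite sets that contain $0$ and have dense union. Monotone convergence gives
\[
I(\nu)=H(\nu|\nu_0)+\int_0^1\sup_{|\xi|<1}\Big(-\int\psi_\xi\,d\nu_s\Big)\pp(s)\,ds .
\]
The second term is non-negative. If the first is finite, we conclude by the identity $H(\nu_s|\sigma_\xi)=H(\nu_s|\sigma)+2\int\psi_\xi\,d\nu_s$.
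\end{proof}

\section{Macroscopic holes}\label{secMacro}

\theoSharp

The proof occupies this section. Let $W$ be the symbol of $1_{D^c}$. It equals $1$ for large $|t|$. For $s>R$ the complement of $D_s$ has interior points, so $W(\pm s)$ is positive definite.

The symbol is regular away from $t=0$. Indeed, let $0<s_0\le s<s+\delta$ with $\delta<1/2$. If $u$ belongs to exactly one of $D_s$ and $D_{s+\delta}$, then the segment from $su$ to $(s+\delta)u$ meets $\partial D$. Hence
\[
\|W(s+\delta)-W(s)\|\le C\,\mathrm{area}\{x\in\partial D: s\le|x|\le s+\delta\}\le C\delta\log(1/\delta),
\]
where $C$ depends on $D$ and $s_0$. The last step follows from the Morse lemma; the logarithm comes from saddle points.

\subsection{The origin outside the hole}

Here $W=1$ near $t=0$, so $W$ is regular, bounded and uniformly positive. Apply (\ref{interp}) with $T_0=1$ and $T_1=W$. The functions $T_\tau$ and $Y_\tau$ are regular, uniformly in $\tau$. By Lemmas \ref{lemComm}(i) and \ref{lemE}, $\EE$ converges. Since
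\[
\log\HH_n(D)=\int_0^\infty\ell_D\,\pp_n\,ds+\tfrac12\EE,
\]
the claim follows from Lemma \ref{lemDensity}(ii).

\subsection{The origin on the boundary}

Let $e$ be the outer normal at the origin. We compare $D$ with the half-space $D^0=\{x\cdot e<0\}$, whose complement has the symbol
\[
W^0(t)=\tfrac12+\tfrac14\sgn(t)\,\hat e .
\]
Note that $\frac12+\frac14\sgn t=\frac{\sqrt3}4\,3^{(\sgn t)/2}$. So (\ref{axial}) and Charlier's formula (\ref{FH}) give
\begin{equation}\label{half}
\HH_n(D^0)\sim C\,n^{(\log3)^2/(4\pi^2)}\big(\sqrt3/4\big)^n .
\end{equation}

Near the origin, $D=\{\varphi<0\}$ with $\varphi$ smooth and $\nabla\varphi(0)=e$. The function $\varphi(su)/s$ is smooth in $(s,u)$ and equals $u\cdot e$ at $s=0$. By the implicit function theorem, $W$ is smooth up to $t=0$ from each side, with the same one-sided limits as $W^0$. Hence $W-W^0$ is regular and vanishes at $0$, and $W$ is uniformly positive.

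Apply (\ref{interp}) with $T_0=W^0$ and $T_1=W$. The function $Y_\tau=T_\tau^{-1}(W-W^0)$ is regular on each closed half-line and vanishes at $0$. So it is regular on $\R$, uniformly in $\tau$. Also, $T_\tau$ is a regular function plus $\frac14\hat e\sgn t$. The two parts of Lemma \ref{lemComm} now verify the hypothesis of Lemma \ref{lemE}, and $\EE$ converges.

Pointwise in $t$ we have $\int_0^1\tr Y_\tau\,d\tau=\log\det W-\log\det W^0$. Therefore
\[
\log\frac{\HH_n(D)}{\HH_n(D^0)}=\int_0^\infty\ell_D\,\pp_n\,ds-n\log\frac{\sqrt3}4+\tfrac12\EE .
\]
The claim follows from (\ref{half}) and Lemma \ref{lemDensity}(ii).

\subsection{The origin inside the hole}\label{secInside}

Now $W$ vanishes on $[-R,R]$, and its two eigenvalues vanish to different orders at the endpoints. We remove both degeneracies by a change of variables that replaces $\kappa=2$ with $\kappa=3$. It combines the splitting into even and odd polynomials (as in Edelman and La Croix, \cite{el}) with the shift commonly used for the smallest Laguerre eigenvalue. Throughout,
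\[
s=\sqrt{R^2+w^2},\qquad w\ge0 .
\]

\emph{Step 1: the symbol near $s=R$.} Let $Re$ be the point of $\partial D$ nearest to the origin. We use a basis of $\C^2$ in which $\hat e=\diag(1,-1)$, and label the components by $\pm$. For $u$ near $e$,
\[
1+\hat u=\frac2{1+|\eta|^2}\binom1\eta\binom1\eta^{*},
\]
where $\eta\in\C$ is a stereographic coordinate that vanishes at $e$.

Near $Re$ the boundary is a radial graph. By the Morse lemma there is a coordinate $\zeta\in\R^2$ on $S^2$, centered at $e$, in which this graph is $|x|^2=R^2+|\zeta|^2$. Since the nearest point is unique, the complement of $D_s$ is $\{|\zeta|\le w\}$ for small $w$. Define $U(w)$ for $w>0$ by
\[
W(s)=\Gamma U\Gamma,\qquad\Gamma=\diag(w,w^2).
\]
Regard $\eta$ as a function of $\zeta$. For small $w$, and with a smooth positive function $j$,
\[
U(w)=\int_{|\zeta|\le1}\binom1{\eta(w\zeta)/w}\binom1{\eta(w\zeta)/w}^{*}j(w\zeta)\,d\zeta .
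\]
This is smooth up to $w=0$. There $\eta(w\zeta)/w$ becomes a non-zero real-linear function of $\zeta$, so $U(0)$ is diagonal and positive definite. Thus $U$ is regular and positive definite on $[0,\infty)$. Also $W(-s)=\adj\Gamma\,\adj U\,\adj\Gamma$.

\medskip
\emph{Step 2: a change of polynomials.} Let $h_k^{(\kappa)}$ be the squared norm of the monic orthogonal polynomial for the weight $|t|^\kappa e^{-2nt^2}$. Consider the form
\[
\mathcal Q(f)=\int_\R f^*Wf\;t^2e^{-2nt^2}\,dt
\]
on $\C^2$-valued polynomials of degree less than $n$. By Theorem \ref{theoFormula}, its determinant in the monomial basis is $\big(\HH_n(D)\prod_{k<n}h_k^{(2)}\big)^2$.

To a $\C^2$-valued polynomial $F(w)=q(w^2)+wp(w^2)$ we associate
\[
f(t)=(R+t\hat e)\,q(t^2-R^2)+(R-t\hat e)\,p(t^2-R^2).
\]
The polynomials $f$ of degree less than $n$ correspond exactly to those $F$ whose components lie in the span of
\begin{equation}\label{basis}
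\begin{cases}
1,w,\dots,w^{n-1},&\text{if $n$ is even},\\
1,w,\dots,w^{n-2},\,w^{n-1}+w^n,&\text{if $n$ is odd}.
\end{cases}
\end{equation}
In these bases the map $F\mapsto f$ is block triangular. Each of the two components has $\lceil n/2\rceil$ diagonal blocks, and each block has determinant $\pm2R$.

Write $q$ and $r$ for the values $q(w^2)$ and $wp(w^2)$, and put $c=s+R$, so that $s-R=w^2/c$. Then
\begin{align*}
f_+(s)&=cq_+-\frac wc\,r_+,& wf_-(s)&=cr_--\frac{w^3}c\,q_-,\\
wf_+(-s)&=cr_+-\frac{w^3}c\,q_+,& f_-(-s)&=cq_--\frac wc\,r_- .
\end{align*}
Let $L(w)$ be the $4\times4$ matrix that sends $(q,r)$ to these four numbers, in the order displayed. It is smooth, and $|\det L|=(c^2-w^4/c^2)^2=(4Rs)^2$. Since $s\,ds=w\,dw$, Step 1 gives
\begin{equation}\label{Qform}
\mathcal Q(f)=2e^{-2nR^2}\int_0^\infty\binom qr^{*}V(w)\binom qr\,w^3e^{-2nw^2}\,dw,
\end{equation}
where $V=\frac s2L^*(U\oplus\adj U)L$. The function $V$ is regular and positive definite on $[0,\infty)$, it grows at most polynomially, and $V(0)$ is diagonal. From $\det U=w^{-6}\det W(s)$ we get
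\begin{equation}\label{detV}
\tfrac14\log\det V=\log(2R)+2\log s-3\log w+\ell_D(s).
\end{equation}

From here on $\kappa=3$. Describe a function in $L^2(\R;\C^2)$ by the restrictions of its even and odd parts to $(0,\infty)$, and let $T_V$ multiply this pair by $V$. For even $n$ let $\Pi_n'=\Pi_n$. For odd $n$ let $\Pi_n'$ project on the span of $\phi_0,\dots,\phi_{n-2}$ and $\phi_{n-1}+a_n\phi_n$. These ranges correspond to (\ref{basis}).

The Gram determinant of (\ref{basis}) is $\gamma_n\prod_{k<n}h_k^{(3)}$, where $\gamma_n=1$ for even $n$ and $\gamma_n=1+a_n^2$ for odd $n$. So (\ref{Qform}) yields the exact formula
\begin{equation}\label{exact}
\HH_n(D)=\gamma_n\,e^{-2R^2n^2}(2R)^{-2\lceil n/2\rceil}\,\det(\Pi_n'T_V\Pi_n')^{1/2}\prod_{k<n}\frac{h_k^{(3)}}{h_k^{(2)}} .
\end{equation}

\medskip
\emph{Step 3: the new determinant.} Fix the parity of $n$. Change $V$ on $[2,\infty)$ so that it stays regular and positive definite and equals $1$ on $[3,\infty)$. By (\ref{tail}), the compression changes by $o(1)$ in trace norm. The new compression is uniformly positive, so the determinant changes by a factor $1+o(1)$.

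Let $S$ be the reflection $w\mapsto-w$. It is diagonal in the basis $\phi_k$, so it commutes with $\Pi_n$ and converges strongly along the chosen parity. In terms of the $2\times2$ blocks of $V(|w|)$,
\[
T_V=\big(V_{11}+\sgn(w)V_{21}\big)\frac{1+S}2+\big(V_{22}+\sgn(w)V_{12}\big)\frac{1-S}2 .
\]
The two coefficients are regular on $\R$, because $V_{12}(0)=V_{21}(0)=0$.

Apply (\ref{interp}) with $T_0=1$, $T_1=T_V$ and $\Pi=\Pi_n'$. The operators $T_\tau$, $Y_\tau$ and $\log T_V$ have the same form as $T_V$, with $V$ replaced by a smooth function of $V$. The difference $\Pi_n'-\Pi_n$ is a convergent matrix of fixed size. By Lemma \ref{lemComm}(i), both commutators in $\EE$ converge in Hilbert--Schmidt norm, with bounds uniform in $\tau$. So $\EE$ converges. The quantity $\tr\big((\Pi_n'-\Pi_n)\log T_V\big)$ converges too, and
\[
\tr(\Pi_n\log T_V)=\int_0^\infty\big[\tr(\log V)_{11}\,\pp_n^++\tr(\log V)_{22}\,\pp_n^-\big]dw .
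\]
By Lemma \ref{lemDensity}(ii), we conclude that
\begin{equation}\label{szegoV}
\det(\Pi_n'T_V\Pi_n')^{1/2}\sim C\exp\Big(\frac n4\int_0^1\log\det V\;\pp\,dw\Big).
\end{equation}

\medskip
\emph{Step 4: the norms.} Formula (\ref{norms}) and Stirling's formula give
\[
\log\frac{h_k^{(3)}}{h_k^{(2)}}=\frac12\log\frac{k+3}{4n}-\frac{(-1)^k}{4(k+3)}+\delta_k,
\]
where $\delta_k=O((k+1)^{-2})$ does not depend on $n$. Hence
\begin{equation}\label{normratio}
\prod_{k<n}\frac{h_k^{(3)}}{h_k^{(2)}}\sim Cn^{5/4}(4e)^{-n/2}=Cn^{5/4}\exp\Big(n\int_0^1\log w\;\pp(w)\,dw\Big).
\end{equation}
Substitute (\ref{detV}), (\ref{szegoV}) and (\ref{normratio}) in (\ref{exact}). The factors $(2R)^{\pm n}$ cancel, and the coefficient of $n$ in the exponent is
\[
\int_0^1\big[\ell_D(s)+2\log(s/w)\big]\pp(w)\,dw=-I_D .
\]
This completes the proof of Theorem \ref{theoSharp}. \hfill$\square$

\section{Open Problems}\label{secProblems}

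\begin{enumerate}
\item Our proof gives the constants in Theorem \ref{theoSharp} through operator traces. Do they have a closed form for some domain without axial symmetry?
\item What are the transitions between the three regimes when the distance from $\partial D$ to the origin tends to zero with $n$?
\item Formula (\ref{axial}) describes all statistics that are symmetric about one axis through a Hermitian matrix ensemble. Kargin's question about a matrix model for the entire field is not answered here.
\end{enumerate}

\appendix

\section{Formulas for the orthogonal functions}\label{appFormulas}

The polynomials for the weight $|t|^\kappa e^{-2nt^2}$ are the generalized Hermite polynomials (\cite{chihara}, Chapter V). They reduce to Laguerre polynomials in $2nt^2$ with parameters $(\kappa\mp1)/2$. This gives (\ref{recurrence}) and
\begin{equation}\label{norms}
h_k^{(\kappa)}=(2n)^{-k-(\kappa+1)/2}\,\lfloor k/2\rfloor!\;\Gamma\big(\lceil k/2\rceil+\tfrac{\kappa+1}2\big).
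\end{equation}
It also gives the ladder relations. For $u=\phi_n$, $v=\phi_{n-1}$ and $t>0$, they read
\begin{equation}\label{ladder}
u'=N(v-qu),\qquad v'=N(qv-u),
\end{equation}
where $N=4na_n$ and $Nq(t)=2nt-(-1)^n\kappa/(2t)$.

Iterating (\ref{recurrence}), we get
\begin{equation}\label{moment}
\int t^{2j}\phi_k^2\,dt\le\Big(2\max_{l\le n+j}a_l\Big)^{2j}\le\Big(1+\frac{j+\kappa}n\Big)^j,\qquad k\le n .
\end{equation}
With $j=\lfloor\sqrt n\rfloor$ this implies, for each fixed $l$,
\begin{equation}\label{tail}
\sum_{k\le n}\int_{|t|>1+n^{-1/3}}|t|^l\phi_k^2\,dt\to0 .
\end{equation}

For $\kappa=2$,
\begin{equation}\label{bounded}
\sup_{|t|\le1/2}\big(\phi_n^2+\phi_{n-1}^2\big)=O(1).
\end{equation}
To see this, let $\phi_k^0$ be the functions for $\kappa=0$. For $k=n+O(1)$ they are $O(1)$ on $[-\frac12,\frac12]$ by the Plancherel--Rotach formula (\cite{szego}, Theorem 8.22.9), and hence their derivatives are $O(n)$ there. Kargin's expression for $Q_k$ through Hermite polynomials shows that, up to the sign of $t$, $\phi_k$ equals $\phi_{k+1}^0$ for even $k$. For odd $k$ it is a combination of $\phi_{k+1}^0$ and $\phi_k^0/(nt)$ with bounded coefficients, and $\phi_k^0(0)=0$.

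Finally, we quote Theorem 1.1 of Charlier (\cite{charlier19}) for the potential $2t^2$ and one Fisher--Hartwig singularity at the origin. Take $\alpha=2$, and divide the determinant with $\beta=i\theta/\pi$ by the one with $\beta=0$. The result is that for the ensemble (\ref{gue}) and each real $\theta$ there is $C_\theta>0$ such that
\begin{equation}\label{FH}
\E\exp\Big(\theta\sum_j\sgn t_j\Big)\sim C_\theta\,n^{\theta^2/\pi^2}.
\end{equation}

\section{Proof of Lemma \ref{lemDensity}}\label{appDensity}

We first check (ii) for even polynomials. For $j\ge1$, the integral $\int t^{2j}\phi_k^2$ is a sum over closed walks of length $2j$ from $k$. Each walk contributes a product of $j$ factors $a_l^2$. Reflection of the walk in $k$ exchanges $l$ and $2k+1-l$, and $a_l^2+a_{2k+1-l}^2=(2k+1+\kappa)/(4n)$. Hence
\[
\int t^{2j}\phi_k^2\,dt=\binom{2j}j(4n)^{-j}\Big[\Big(k+\frac{1+\kappa}2\Big)^j+O\big((k+1)^{j-2}\big)\Big].
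\]
The corresponding moment of $\pp$ is $\binom{2j}j4^{-j}/(j+1)$. Summing over even, odd or all $k<n$ proves (ii) for $f=t^{2j}$. The case $f=1$ is clear.

Next we prove a pointwise bound, of the kind obtained for $\kappa=0$ by G\"otze and Tikhomirov (\cite{gt}). Let $J_n=[L/n,\,1-Ln^{-2/3}]$ with a large constant $L$. In the notation of (\ref{ladder}), put
\[
X=\frac{u^2+v^2-2quv}{\sqrt{1-q^2}},\qquad \Delta=v^2-u^2,\qquad \gamma=\frac{q'}{2N(1-q^2)^{3/2}} .
\]
The Christoffel--Darboux formula gives $\sK(t,t)=a_nN\sqrt{1-q^2}\,X$. The numerator of $X$ equals $\frac{1-q}2(u+v)^2+\frac{1+q}2(u-v)^2$, so $|\Delta|\le X$. By (\ref{ladder}), $X'=\gamma\Delta'$. Therefore $G=X-\gamma\Delta$ satisfies $G'=-\gamma'\Delta$, and where $|\gamma|\le\frac12$ we have
\[
G=X(1+O(\gamma)),\qquad|G'/G|\le2|\gamma'| .
\]
On $J_n$ we have $q=t+O(1/(nt))$ and
\[
\gamma=O\Big(\frac1{nt(1-t)^{3/2}}\Big),\qquad\gamma'=O\Big(\frac1{nt^2(1-t)^{5/2}}\Big).
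\]
Integrating from $t=1/2$, we find a constant $c_n$ such that on $J_n$
\[
2\sK(t,t)=c_n\,\pp(t)\Big(1+O\Big(\frac1{nt(1-t)^{3/2}}\Big)\Big).
\]
The total mass is $n$, so $c_n=O(n)$.

Let $M$ be the mass of $2\sK(t,t)$ on $(0,\infty)\setminus J_n$. Integrate $2\sK(t,t)$ against $1$ and against $t^2(1-t^2)$, using the polynomial case and (\ref{tail}). This gives
\[
n-c_n=M+O(\log n),\qquad n-c_n=O(1+Mn^{-1/3}).
\]
Hence $M=O(\log n)$ and $c_n=n+O(1)$. Moreover, $X=O(1)$ on $J_n$, so
\[
|\sK(t,-t)|=\frac{a_n|uv|}t=O\Big(\frac1{t\sqrt{1-t}}\Big).
\]
For $\eta_n=\pp_n^\pm-\frac n2\pp$ we have thus shown that
\[
|\eta_n(t)|\le\frac C{t(1-t)}\quad\text{on }J_n,\qquad\int_{(0,\infty)\setminus J_n}|\eta_n|\,dt=O(\log n).
\]
This proves (i).

Now let $f$ have polynomial growth, vanish at $0$ and $1$, and have H\"older constant $|f|_{\alpha'}$ on $[0,2]$ for some $\alpha'>0$. The last two bounds and (\ref{tail}) give
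\[
\limsup_{n\to\infty}\Big|\int f\eta_n\,dt\Big|\le C_{\alpha'}|f|_{\alpha'} .
\]
If $\alpha'<\alpha$, every $\alpha$-H\"older function on $[0,2]$ is a limit, in the $\alpha'$-H\"older norm, of even polynomials with the same values at $0$ and $1$. So (ii) follows from the polynomial case. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{ar} K. Adhikari and N. K. Reddy. Hole probabilities for finite and infinite Ginibre ensembles. \emph{Int. Math. Res. Not.}, 2017.

\bibitem{ap} A. B. Aleksandrov and V. V. Peller. Functions of operators under perturbations of class $S_p$. \emph{J. Funct. Anal.}, 258, 2010.

\bibitem{basor} E. Basor. A localization theorem for Toeplitz determinants. \emph{Indiana Univ. Math. J.}, 28, 1979.

\bibitem{bd} J. Breuer and M. Duits. Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients. \emph{J. Amer. Math. Soc.}, 30, 2017.

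\bibitem{charlier19} C. Charlier. Asymptotics of Hankel determinants with a one-cut regular potential and Fisher--Hartwig singularities. \emph{Int. Math. Res. Not.}, 2019.

\bibitem{charlier24} C. Charlier. Large gap asymptotics on annuli in the random normal matrix model. \emph{Math. Ann.}, 388, 2024.

\bibitem{chihara} T. S. Chihara. \emph{An Introduction to Orthogonal Polynomials}. Gordon and Breach, 1978.

\bibitem{dz} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{de} A. Douady and C. J. Earle. Conformally natural extension of homeomorphisms of the circle. \emph{Acta Math.}, 157, 1986.

\bibitem{dyson} F. J. Dyson. Correlations between eigenvalues of a random matrix. \emph{Comm. Math. Phys.}, 19, 1970.

\bibitem{el} A. Edelman and M. La Croix. The singular values of the GUE (less is more). \emph{Random Matrices Theory Appl.}, 4, 2015.

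\bibitem{forrester} P. J. Forrester. Some statistical properties of the eigenvalues of complex random matrices. \emph{Phys. Lett. A}, 169, 1992.

\bibitem{gt} F. G\"otze and A. Tikhomirov. The rate of convergence for spectra of GUE and LUE matrix ensembles. \emph{Cent. Eur. J. Math.}, 3, 2005.

\bibitem{johansson} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.}, 91, 1998.

\bibitem{kargin} V. Kargin. A 3D Ginibre point field. arXiv:1705.03118, 2017.

\bibitem{ph} D. Petz and F. Hiai. Logarithmic energy as an entropy functional. \emph{Contemp. Math.}, 217, 1998.

\bibitem{rs} M. Reed and B. Simon. \emph{Methods of Modern Mathematical Physics I: Functional Analysis}. Academic Press, 1980.

\bibitem{szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, third edition, 1967.

\bibitem{widom} H. Widom. Asymptotic behavior of block Toeplitz matrices and determinants. II. \emph{Adv. Math.}, 21, 1976.

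\end{thebibliography}

\end{document}
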